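\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tvb}{\theta^{vb}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Only Dormant Neurons Diverge:\\ Stabilizing a Squashing Network from Its Output Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for neural network training usually assume that the weights stay bounded, or enforce this in every layer. Ramaswamy, Bhatnagar and Saxena proposed that, with squashing activations, it suffices to control the output layer. We show that this is false as stated, and we prove a form in which it is true. Take a hidden layer of any width with an odd monotone activation such as $\tanh$. Train it by plain stochastic gradient descent, and give the clipped output layer an arbitrarily small weight decay. If the input density and the mean target are continuous, then the norm of each neuron is at most a constant times the cube root of the time it has spent dormant, plus a random constant with all moments finite. Neurons that remain useful therefore stay bounded almost surely, and pausing the dormant ones bounds the whole network. The proof needs no objective function. It covers regression, binary classification and off-policy Q-learning without a target network, and arbitrarily small input noise supplies the continuity hypotheses. For the Gaussian error function we prove a version that allows any rule for the output layer. Counterexamples show that dormant neurons can diverge, that a density is needed, and that stability does not propagate through a second hidden layer.
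\end{abstract}

\section{Introduction}

Neural networks for regression, classification and reinforcement learning are trained by variants of stochastic gradient descent (SGD). The asymptotic theory of these algorithms starts from the hypothesis that the weights remain bounded almost surely, a property called stability \cite{benaim,borkar}. The hypothesis is hardest to remove for Deep Q-Learning (DQL), whose update is in general not a gradient. It is assumed in the analysis of DQL in \cite{rh}, and again in the recent study of DQL without a target network in \cite{rl}. It can fail even for gradient flow \cite{gallon,kranz,do}.

Ramaswamy, Bhatnagar and Saxena \cite{rbs} made an attractive proposal: use squashing (bounded) activations, clip the gradient of the output layer, and leave the other layers to plain SGD. They asserted that clipping stabilizes the output layer, and that stability then passes backwards through the network. Their proof does not establish this. It applies the Hoeffding--Azuma inequality to the upper tail of a submartingale, where that inequality is not valid, and it infers that a sequence is bounded from the finiteness of its partial maxima. Section~\ref{sec:counter} gives counterexamples to both assertions.

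Their question remains. Can anything done to the output layer alone keep the hidden weights bounded? A squashing neuron tends to a step function as its weights grow, so the loss stays bounded and nothing seems to pull the weights back.

We show that the data pull them back. A steep neuron changes its value only in a thin slab around a hyperplane. Across this slab the network jumps, while continuous data hardly change, and the resulting error flattens the neuron. Only another steep neuron, on the same hyperplane and jumping the opposite way, can undo the effect. Weight decay on the output layer removes that obstruction, because it gives nearly equal output weights to nearly equal neurons.

\subsection{Contributions and Relevance to Literature}

The \emph{utility} of a neuron is the root mean square change in the network output when the neuron is replaced by its mean. A neuron is \emph{$\tau$-dormant} when its utility is below $\tau$. These notions are adapted from the empirical work of Dohare et al.\ \cite{dohare} and Sokar et al.\ \cite{sokar}.

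\textbf{Stability:} Theorem~\ref{thm:main} shows that for every $\tau>0$, the weights $w_j$ of hidden neuron $j$ satisfy
\[
\norm{w_j(n)}\le \Xi_\tau+C\,\big(\text{training time that $j$ has spent $\tau$-dormant}\big)^{1/3}
\]
for all $n$, where the random variable $\Xi_\tau$ has all moments finite. The hidden layer is not penalized, projected or clipped. There is no condition on the width, the discount factor or the closeness of the behavior policy to the greedy one.

\textbf{Arbitrary output layers:} For the Gaussian error function, Theorem~\ref{thm:erf} dispenses with weight decay. Any bounded output layer stabilizes the hidden layer, unless neurons become dormant or their output weights cancel. This includes the update rule of \cite{rbs} and plain SGD.

\textbf{Limits of the principle:} Dormant neurons can diverge. On a finite data set a useful $\tanh$ neuron can diverge too, and the worst-case rate is logarithmic. With two hidden layers, a useful neuron can diverge on continuous data even when all later layers are frozen.

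\textbf{Earlier work:} Bounded SGD iterates are known when all layers are penalized \cite{zhang}, and for linear networks under suitable step-size conditions \cite{nguegnang}. For Q-learning without a target network, they are known with linear features and nearly greedy exploration \cite{meyn,liu}. Results for nonlinear temporal-difference learning bound the limit inferior of the values along the on-policy mean flow \cite{bb}, or use layer normalization with a quadratic penalty \cite{gallici}, or penalize all parameters in a mean-field limit \cite{settai}.

The idea closest to ours is static. Dereich, Jentzen and Kassing \cite{djk} prove that shallow residual ReLU networks have minimizers for continuous data, by showing that discontinuous limits are not optimal. We need a statement about the drift at every steep configuration, with moving targets and no objective function. We know of no earlier result of this kind.

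\section{Definitions and notations}\label{sec:def}

We write $\norm{\cdot}$ for the Euclidean norm and $r_+=r\vee0$. Time indices appear in round brackets, and $\Delta X(n)=X(n+1)-X(n)$. The weights are adapted to a filtration $\{\mathcal F(n)\}$, the sample used at step $n$ is $\mathcal F(n+1)$-measurable, and $\E_n$ is expectation given $\mathcal F(n)$. The step-sizes are $a(n)$, and $t(n)=\sum_{i<n}a(i)$ is the training time. The letters $C,c$ denote positive deterministic constants that do not depend on $n$.

\begin{asm}\label{a:step}
$a(n)>0$, $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$. The norm of the initial weight vector is bounded by a deterministic constant.
\end{asm}

Call a martingale $M$ \textbf{small} if $M(0)=0$ and $|\Delta M(n)|\le Ca(n)$. A small martingale converges almost surely, and the maximal \textbf{Hoeffding--Azuma inequality} gives
\begin{equation}\label{eq:azuma}
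P\Big(\sup_n|M(n)|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2C^2\sum_n a(n)^2}\Big).
\end{equation}

We also use a \textbf{last-exit bound} for real sequences. Suppose that $X(0)\le L$ and $\Delta X\le C$, that $T$ is nondecreasing with $T(0)=0$, and that $\Delta X(i)\le\Delta T(i)+\Delta S(i)$ whenever $X(i)>L$. Summing over the steps after the last time at which $X\le L$ gives
\begin{equation}\label{eq:exit}
X(n)\le L+C+T(n)+2\sup_i|S(i)| .
\end{equation}

\section{Neural network architecture and the loss derivatives}

The input space $\X\subset\R^d$ is compact and convex, with nonempty interior. The set $\Ac$ of actions is finite, and is a singleton in supervised learning. Put $\tilde x=(x,1)$. Neuron $j\in\{1,\dots,h\}$ has weights $w_j=(W_j,u_j)\in\R^d\times\R$ and input $z_j(x)=w_j\cdot\tilde x$. The network is
\[
f(x,\alpha)=b_\alpha+\sum_{j=1}^hV_{\alpha j}\,\sigma(z_j(x)),\qquad\alpha\in\Ac .
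\]
The output layer is $\tvb=(V,b)$, and $\theta$ collects all the weights. The utility of neuron $j$ is
\[
U_j=\norm{V_{:j}}\;\operatorname{sd}\big(\sigma(z_j)\big),
\]
where the standard deviation is taken under the uniform distribution on $\X$.

\begin{asm}\label{a:act}
The activation $\sigma$ is odd, nondecreasing and twice continuously differentiable. Further, $\sigma(\pm\infty)=\pm1$, $\sigma''$ is bounded, and $\sigma'(z)\le C(1+|z|)^{-3}$.
\end{asm}

Examples are $\tanh$, the Gaussian error function and a smoothed hard $\tanh$. Note that $|z|\sigma'(z)$ and $1-|\sigma(z)|$ are at most $C(1+|z|)^{-2}$.

A sample is a triple $(x,\alpha,y)$, and its error is $e=\psi(f(x,\alpha))-y$. Here $\psi$ is the identity for the squared loss $\ell=\frac12(f-y)^2$, and the logistic function for the binary cross-entropy loss. With the target $y$ held fixed, the nonzero derivatives are
\begin{equation}\label{eq:grad}
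\frac{\partial\ell}{\partial b_\alpha}=e,\qquad
\frac{\partial\ell}{\partial V_{\alpha j}}=e\,\sigma(z_j),\qquad
\nabla_{w_j}\ell=e\,V_{\alpha j}\,\sigma'(z_j)\,\tilde x .
\end{equation}

\begin{asm}\label{a:data}
Given $\mathcal F(n)$, the pair $(x(n),\alpha(n))$ has a density $p_n$ on $\X\times\Ac$. Let $m_n(x,\alpha)$ be the mean of $y(n)$ given $\mathcal F(n)$ and $(x(n),\alpha(n))=(x,\alpha)$. For every $B$ there are a constant $Y_B$ and a set $\mathcal K_B$ of pairs $(p,m)$ of continuous functions on $\X\times\Ac$ such that:
\begin{itemize}
\item[(a)] $\mathcal K_B$ is compact in the uniform norm, and each of its densities $p$ is positive on $\operatorname{int}\X\times\Ac$;
\item[(b)] $(p_n,m_n)\in\mathcal K_B$ and $|y(n)|\le Y_B$ whenever $\norm{\tvb(n)}\le B$.
\end{itemize}
\end{asm}

\subsection{Regression and classification}\label{sec:sup}
Let the samples be independent and identically distributed, with bounded labels. Assumption~\ref{a:data} holds if the input density is continuous on $\X$ and positive in its interior, and $\E[y\mid x]$ is continuous. Then $\mathcal K_B$ is a single pair.

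\subsection{Deep Q-Learning}\label{sec:dql}
Without a target network, the target is
\[
y(n)=r(x(n),\alpha(n))+\gamma\max_{\alpha'}f(x'(n),\alpha'),
\]
where $x'(n)$ is the next state and $f$ is the current network. Let $(x(n),\alpha(n))$ be drawn from any fixed continuous density that is positive in the interior. Suppose that the reward $r$ is continuous and that the transition kernel is continuous in total variation. Since $|f|\le\sqrt{h+1}\,\norm{\tvb}$, the functions $m_n$ with $\norm{\tvb(n)}\le B$ are bounded and equicontinuous, whatever the hidden weights are. Assumption~\ref{a:data} follows from the Arzel\`a--Ascoli theorem.

\subsection{General data with input noise}\label{sec:noise}
Let $(x^\circ(n),\alpha(n),y(n))$ be any data stream with $x^\circ(n)\in\X$ and targets bounded as in (b), in which each action has conditional probability at least $\varepsilon>0$. Feed the network an input $x(n)$ freshly drawn from $q(x^\circ(n),\cdot)$, where $q$ is a continuous positive transition density on $\X\times\X$. Gaussian noise of arbitrarily small variance, truncated to $\X$, is an example. Then
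\begin{align*}
p_n(x,\alpha)&=\E_n\big[q(x^\circ(n),x)\one{\alpha(n)=\alpha}\big],\\
(p_nm_n)(x,\alpha)&=\E_n\big[y(n)\,q(x^\circ(n),x)\one{\alpha(n)=\alpha}\big].
\end{align*}
Both families are bounded and equicontinuous, and $p_n\ge\varepsilon\min q$. So Assumption~\ref{a:data} holds. This covers finite data sets, discontinuous labels, deterministic dynamics, $\varepsilon$-greedy exploration, and replay buffers in which every action keeps a fixed minimum share.

\medskip
We close this section with two geometric estimates. Put
\[
\bar w=\frac{w}{1+\norm w},\qquad
\delta(w,w')=\norm{\bar w-\bar w'}+\frac1{1+\norm w}+\frac1{1+\norm{w'}} .
\]
Thus $\delta$ is small when two neurons are both steep and point in nearly the same direction.

\begin{lem}\label{lem:geo}
Under Assumption~\ref{a:act}, for all $w,w'\in\R^{d+1}$,
\begin{itemize}
\item[(i)] $\int_\X(1+|w\cdot\tilde x|)^{-2}\,dx\le C/(1+\norm w)$;
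\item[(ii)] $\int_\X|\sigma(w\cdot\tilde x)-\sigma(w'\cdot\tilde x)|\,dx\le C\,\delta(w,w')$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume that $\norm w,\norm{w'}\ge1$, as the bounds are otherwise trivial.

(i) Write $w=(W,u)$ and $R_0=1\vee\max_\X\norm x$. If $\norm W\ge\norm w/(4R_0)$, integrating first along $W$ gives the bound $C/\norm W$. Otherwise $|w\cdot\tilde x|\ge\norm w/2$ throughout $\X$.

(ii) By (i), replacing $\sigma$ by the sign function costs at most $C\delta(w,w')$. The two signs can differ only where $|\bar w\cdot\tilde x|\le\varepsilon$, with $\varepsilon=2R_0\norm{\bar w-\bar w'}$. Since $\norm{\bar w}\ge1/2$, part (i) applied to $\bar w/\varepsilon$ bounds the volume of this set by $C\varepsilon$.
\end{proof}

\section{Algorithm, stability and moment bounds}

Fix a clipping constant $\lambda>0$ and a decay rate $\rho>0$ with $\rho a(n)\le1$. The algorithm is
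\begin{equation}\label{eq:alg}
\begin{split}
\tvb(n+1)&=(1-\rho a(n))\,\tvb(n)-a(n)\,\frac{\nabla_{vb}\ell}{(\norm{\nabla_{vb}\ell}/\lambda)\vee1},\\
w_j(n+1)&=w_j(n)-a(n)\,g_j(n)\,\nabla_{w_j}\ell .
\end{split}
\end{equation}
The derivatives are evaluated at $\theta(n)$ and the $n$-th sample. The gates $g_j(n)\in[0,1]$ are $\mathcal F(n)$-measurable. The main case is $g_j\equiv1$, in which the hidden layer follows plain SGD and \eqref{eq:alg} differs from the update in \cite{rbs} only by the factor $1-\rho a(n)$. Assumptions~\ref{a:step}--\ref{a:data} are in force in Sections~\ref{sec:out}--\ref{sec:erf}.

\subsection{The output layer behavior}\label{sec:out}

\begin{lem}\label{lem:basic}
There is a constant $B$ such that $\norm{\tvb(n)}\le B$ for all $n$. Moreover,
\[
\norm{\Delta w_j(n)}\le Ca(n),\qquad
\big|\Delta\norm{w_j}^2(n)\big|\le Ca(n),\qquad
\E_n\norm{\Delta w_j(n)}\le\frac{Ca(n)}{1+\norm{w_j(n)}} .
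\]
\end{lem}

\begin{proof}
We have $\norm{\tvb(n+1)}\le(1-\rho a(n))\norm{\tvb(n)}+\lambda a(n)$, so $\norm{\tvb(n)}\le\norm{\tvb(0)}\vee(\lambda/\rho)$. Hence the errors $e(n)$ are bounded. The remaining claims follow from \eqref{eq:grad}, the boundedness of $\sigma'(z)$, $z\sigma'(z)$ and $p_n$, and Lemma~\ref{lem:geo}(i).
\end{proof}

Decay also aligns the output weights. Since $\sigma$ is odd, $(V_{:k},w_k)$ and $(-V_{:k},-w_k)$ contribute the same function. For a constant $K$, we therefore define the \emph{misalignment} by
\[
A=\sum_{j\ne k}\ \sum_{s=\pm1}\ \sum_{\alpha\in\Ac}
\Big(|V_{\alpha j}-sV_{\alpha k}|-K\,\delta(w_j,sw_k)\Big)_+^2 .
\]

\begin{lem}\label{lem:align}
For a suitable $K$ there is a small martingale $M'$ such that
\[
\sum_{i<n}a(i)A(i)\le C+M'(n)\qquad\text{for all }n .
\]
\end{lem}

\begin{proof}
Fix $j,k,s,\alpha$. Write $a=a(n)$, $D=V_{\alpha j}-sV_{\alpha k}$, $\delta=\delta(w_j,sw_k)$ and $Z=|D|-K\delta$. By \eqref{eq:grad}, the clipped gradient is supported on row $\alpha(n)$, where it equals $\hat e\,(\sigma(z_1),\dots,\sigma(z_h),1)$ for a scalar $\hat e$ with $|\hat e|\le\lambda$. Thus
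\[
D(n+1)=(1-\rho a)D(n)-a\,\hat e\,\one{\alpha(n)=\alpha}\big(\sigma(z_j)-\sigma(sz_k)\big),
\]
and Lemma~\ref{lem:geo}(ii) gives $\E_n|D(n+1)|\le(1-\rho a)|D(n)|+C_1a\,\delta(n)$.

The maps $w\mapsto\bar w$ and $w\mapsto1/(1+\norm w)$ have local Lipschitz constant at most $1/(1+\norm w)$. Along one step, $1+\norm w$ changes by a bounded factor. By Lemma~\ref{lem:basic}, $|\Delta\delta(n)|\le Ca$ and
\[
\E_n|\Delta\delta(n)|\le C\sum_{i\in\{j,k\}}\frac{\E_n\norm{\Delta w_i(n)}}{1+\norm{w_i(n)}}\le C_2\,a\,\delta(n)^2 .
\]
Neither $C_1$ nor $C_2$ depends on $K$. Take $K=(C_1+2BC_2)/\rho$. If $Z(n)>0$, then $K\delta(n)<|D(n)|\le2B$, and so
\[
\E_n\Delta Z(n)\le a\big(-\rho|D(n)|+(C_1+2BC_2)\,\delta(n)\big)=-\rho a\,Z(n).
\]
Also $|\Delta Z|\le Ca$, $Z_+\le2B$, and $(Z+\Delta Z)_+^2\le Z_+^2+2Z_+\Delta Z+(\Delta Z)^2$. Summing over the indices gives
\[
\E_n\Delta A(n)\le-2\rho a\,A(n)+Ca^2,\qquad|\Delta A(n)|\le Ca .
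\]
Now sum over $n$ and use $A\ge0$, with $\Delta M'(n)=(\Delta A(n)-\E_n\Delta A(n))/(2\rho)$.
\end{proof}

\subsection{The input layer behavior}

For $\norm{\tvb}\le B$ and $(p,m)\in\mathcal K_B$, define
\[
I_j=\norm{w_j}\sum_\alpha\int_\X\big(\psi(f)-m\big)(x,\alpha)\;V_{\alpha j}\,z_j\sigma'(z_j)\,p(x,\alpha)\,dx .
\]
Lemma~\ref{lem:geo}(i) shows that $|I_j|\le C$. Let $I_j(n)$ be its value at $(\theta(n),p_n,m_n)$. Expanding the square in \eqref{eq:alg} gives, when $w_j(n)\neq0$,
\begin{equation}\label{eq:drift}
\Delta\norm{w_j}^2(n)\le-\frac{2a(n)g_j(n)}{\norm{w_j(n)}}\,I_j(n)+\Delta M_j(n)+Ca(n)^2,
\end{equation}
where $M_j$ is a small martingale. The next lemma says that the drift points inwards for every steep neuron that is not dormant.

\begin{lem}\label{lem:flat}
The following hold uniformly over $\norm{\tvb}\le B$, $(p,m)\in\mathcal K_B$ and all hidden weights.
\begin{itemize}
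\item[(i)] For every $\tau>0$ there are $c_\tau,\eta,R>0$ such that $I_j\ge c_\tau$ whenever $\norm{w_j}\ge R$, $A\le\eta$ and $U_j\ge\tau$.
\item[(ii)] Suppose that the densities in $\mathcal K_B$ vanish on $\partial\X$. For every $\varepsilon>0$ there are $\eta,R>0$ such that $I_j\ge-\varepsilon$ whenever $\norm{w_j}\ge R$ and $A\le\eta$.
\end{itemize}
\end{lem}

\begin{proof}
If either claim fails, there is a sequence of configurations with $\norm{w_j}\to\infty$ and $A\to0$. In case (i) it has $U_j\ge\tau$ and $\limsup I_j\le0$. In case (ii) it has $I_j<-\varepsilon$. We omit the sequence index. After passing to a subsequence, $V\to V^*$, $(p,m)\to(p^*,m^*)\in\mathcal K_B$ uniformly, and $\bar w_k\to\omega_k$ for every $k$. We have $\norm{\omega_j}=1$. Let $H=\{x\in\R^d:\omega_j\cdot\tilde x=0\}$. Extend $p$, $pm$ and their limits by zero outside $\X$.

\emph{Step 1: the position of $H$.} Off $H$ we have $\sigma(z_j)\to\operatorname{sign}(\omega_j\cdot\tilde x)$. In case (i), the bound $U_j\ge\tau$ forces $V^*_{:j}\ne0$ and forces both signs to occur on sets of positive volume in $\X$. By convexity, $H$ meets $\operatorname{int}\X$ and $H\cap\partial\X$ is null in $H$. (For $d=1$, the measure on $H$ is counting measure.)

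In case (ii), if $H\cap\X$ were empty, then $|z_j|\ge c\norm{w_j}$ on $\X$, and $I_j\to0$. So $H$ meets $\X$. In this case the extended functions are continuous on $\R^d$.

In both cases, therefore, $H$ is a hyperplane, and $p^*$ and $p^*m^*$ are continuous at almost every point of $H$.

\emph{Step 2: pairing the two sides of the neuron.} Write the first $d$ coordinates of $\omega_j$ as $\beta\nu$, with $\beta>0$ and $\norm\nu=1$. Then $W_j\cdot\nu/\norm{w_j}\to\beta$. For $\xi\in H$ and $z>0$, put
\[
x^\pm=\xi+\frac{\pm z-z_j(\xi)}{W_j\cdot\nu}\,\nu .
\]
Then $z_j(x^\pm)=\pm z$. Also $x^\pm\to\xi$, because $z_j(\xi)/\norm{w_j}\to0$. Since $z\sigma'(z)$ is odd, a change of variables gives
\begin{equation}\label{eq:pair}
I_j=\frac{\norm{w_j}}{W_j\cdot\nu}\sum_\alpha\int_H\int_0^\infty z\sigma'(z)\,V_{\alpha j}
\Big[\big(p\,\psi(f)-pm\big)(\cdot,\alpha)\Big]_{x^-}^{x^+}dz\,d\xi .
\end{equation}
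The integrand is bounded in absolute value by $Cz\sigma'(z)$, which is integrable. It vanishes unless $\xi$ lies in the orthogonal projection of $\X$ onto $H$. By Step 1, for almost every $\xi$ the bracket equals
\begin{equation}\label{eq:bracket}
p^*(\xi,\alpha)\big(\psi(f(x^+,\alpha))-\psi(f(x^-,\alpha))\big)+o(1).
\end{equation}
In particular, the target has dropped out.

\emph{Step 3: the jump of the network.} We have
\[
V_{\alpha j}\big(f(x^+,\alpha)-f(x^-,\alpha)\big)=\sum_kV_{\alpha j}V_{\alpha k}J_k,
\qquad J_k=\sigma(z_k(x^+))-\sigma(z_k(x^-)).
\]
Here $J_j=2\sigma(z)$. For $k\ne j$ there are three possibilities.
\begin{itemize}
\item If $\norm{\omega_k}<1$, then $w_k$ is bounded, and $J_k\to0$.
\item If $\norm{\omega_k}=1$ and $\omega_k\ne\pm\omega_j$, then $\omega_k\cdot\tilde\xi\ne0$ for almost every $\xi\in H$. For such $\xi$, both $z_k(x^+)$ and $z_k(x^-)$ tend to the same infinity, and $J_k\to0$.
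\item If $\omega_k=s\omega_j$ with $s=\pm1$, then $\delta(w_j,sw_k)\to0$. Since $A\to0$, we get $V^*_{\alpha k}=sV^*_{\alpha j}$. Eventually $sW_k\cdot\nu>0$, and then $sJ_k\ge0$ because $\sigma$ is nondecreasing. Hence $\liminf V_{\alpha j}V_{\alpha k}J_k\ge0$.
\end{itemize}
So for almost every $\xi$, the sum has limit inferior at least $2(V^*_{\alpha j})^2\sigma(z)$.

\emph{Step 4: conclusion.} On the bounded range of $f$, the derivative $\psi'$ lies between two positive constants. Call the smaller one $\kappa$. Apply the mean value theorem in \eqref{eq:bracket} and Fatou's lemma in \eqref{eq:pair} to get
\[
\liminf I_j\ge\frac{2\kappa}\beta\Big(\int_0^\infty z\sigma(z)\sigma'(z)\,dz\Big)
\sum_\alpha(V^*_{\alpha j})^2\int_Hp^*(\xi,\alpha)\,d\xi .
\]
The right side is nonnegative, which is a contradiction in case (ii). In case (i) it is strictly positive, by Step 1 and the positivity of $p^*$ in the interior. This is again a contradiction.
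\end{proof}

Define the training time that neuron $j$ has spent $\tau$-dormant by
\[
T_j^\tau(n)=\sum_{i<n}a(i)\,g_j(i)\,\one{U_j(i)<\tau}.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a:step}--\ref{a:data}, consider algorithm \eqref{eq:alg}. For every $\tau>0$ there are a constant $C_\tau$ and a random variable $\Xi_\tau$, with $P(\Xi_\tau>r)\le C_\tau e^{-r^4/C_\tau}$ for all $r\ge0$, such that almost surely
\begin{equation}\label{eq:main}
\norm{w_j(n)}\le\Xi_\tau+C\,T_j^\tau(n)^{1/3}\qquad\text{for all $j$ and $n$.}
\end{equation}
Furthermore:
\begin{itemize}
\item[(i)] Almost surely, every neuron with $\liminf_nU_j(n)>0$ has $\sup_n\norm{w_j(n)}<\infty$.
\item[(ii)] Suppose that, for some $\tau>0$, $g_j(n)=0$ whenever $U_j(n)<\tau$. Then $\sup_n\norm{\theta(n)}$ is finite almost surely, and all its moments are finite.
\item[(iii)] Suppose that $g_j\equiv1$ and that the densities in $\mathcal K_B$ vanish on $\partial\X$. Then $\norm{w_j(n)}=o(t(n)^{1/3})$ almost surely. For all $\tau,\varepsilon>0$ there is a deterministic $R$ such that almost surely
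\[
\limsup_{n\to\infty}\frac1{t(n)}\sum_{i<n}a(i)\,\one{\norm{w_j(i)}\ge R,\ U_j(i)\ge\tau}\le\varepsilon .
\]
\end{itemize}
\end{thm}

\begin{proof}
Take $c_\tau,\eta,R$ from Lemma~\ref{lem:flat}(i), and enlarge $R$ so that it exceeds $1$ and the bound on $\norm{\theta(0)}$. Since $|I_j|\le C$ and $\one{A>\eta}\le A/\eta$, for $\norm{w_j}\ge R$ we have
\[
I_j\ge c_\tau\one{U_j\ge\tau}-C\,\one{U_j<\tau}-C_\tau A .
\]
By \eqref{eq:drift}, whenever $\norm{w_j(i)}\ge R$,
\begin{equation}\label{eq:step}
\Delta\norm{w_j}^2(i)\le\frac{2a(i)g_j(i)}{\norm{w_j(i)}}
\Big(C\,\one{U_j(i)<\tau}-c_\tau\one{U_j(i)\ge\tau}\Big)+\Delta S_j(i),
\end{equation}
where
\[
S_j(n)=M_j(n)+2C_\tau\sum_{i<n}a(i)A(i)+C\sum_{i<n}a(i)^2 .
\]
By Lemma~\ref{lem:align} and \eqref{eq:azuma}, $S_j$ converges almost surely, and $S^*=\max_j\sup_n|S_j(n)|$ has a sub-Gaussian tail.

Fix a sample path and $n$, and put $L=R+T_j^\tau(n)^{1/3}$. The last-exit bound \eqref{eq:exit} at level $L^2$ gives
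\[
\norm{w_j(n)}^2\le L^2+C+\frac{2C\,T_j^\tau(n)}L+2S^* .
\]
Since $T_j^\tau(n)/L\le T_j^\tau(n)^{2/3}$, this proves \eqref{eq:main} with $\Xi_\tau=R+C+\sqrt{2S^*}$.

For (i), apply \eqref{eq:main} to every rational $\tau$. If $\tau<\liminf_nU_j(n)$, then $T_j^\tau$ is eventually constant. For (ii), note that $T_j^\tau\equiv0$ and use Lemma~\ref{lem:basic}.

For (iii), fix $\varepsilon'>0$. By Lemma~\ref{lem:flat}(ii), after increasing $R$ and decreasing $\eta$, inequality \eqref{eq:step} holds with $\varepsilon'$ in place of $C\,\one{U_j(i)<\tau}$. The constant $c_\tau$ is unchanged, and the new $S_j$ still converges. The last-exit argument with $L=R+(\varepsilon't(n))^{1/3}$ gives $\limsup_n\norm{w_j(n)}/t(n)^{1/3}\le2(\varepsilon')^{1/3}$. This proves the first claim.

For the second, define $\phi$ by $\phi(0)=0$ and $\phi'(r^2)=\min\{r,2(r-R)_+\}$ for $r\ge0$. Then $\phi\ge0$ and $\phi'$ is Lipschitz. With $X=\norm{w_j}^2$, we obtain at every step
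\[
\Delta\phi(X)\le2a\big(\varepsilon'-c_\tau\one{\norm{w_j}\ge2R,\ U_j\ge\tau}\big)+\phi'(X)\,\Delta S_j+Ca^2 .
\]
The sequence $\phi'(X(i))$ has increments $O(a(i))$, and $S_j(i)-S_j(\infty)\to0$. Summation by parts therefore gives $\sum_{i<n}\phi'(X(i))\Delta S_j(i)=o(t(n))$. Summing the last display shows that the limit superior in (iii), with radius $2R$, is at most $\varepsilon'/c_\tau$. Take $\varepsilon'=c_\tau\varepsilon$.
\end{proof}

Part (iii) requires neither pausing nor a hypothesis on the trajectory. It shows that, outside an arbitrarily small fraction of the training time, the network is close in $L^2(\X)$ to one whose weights lie in a fixed ball. That network is obtained by replacing the dormant neurons by their means.

\textbf{Deep networks.} The stream in Section~\ref{sec:noise} may depend on the past in any way. Suppose that each hidden layer of a deep squashing network receives a noisy copy of its input, which for layers after the first lies in a cube. Then Theorem~\ref{thm:main} applies to the last hidden layer, however the earlier layers are trained. If every hidden layer is trained by \eqref{eq:alg} from its own output head, in the manner of local error signals \cite{nokland}, then it applies to every layer. Part (ii) then bounds all the weights at any depth.

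\subsection{Output layers without decay}\label{sec:erf}

Without decay, neurons on a common hyperplane may jump in opposite directions. For the Gaussian error function their combined drift still has a sign, because $\sigma''(z)=-z\sigma'(z)$. Put
\[
\Gamma=\min\big\{\norm{Vs}:\ s\in\{-1,0,1\}^h,\ s\ne0\big\}.
\]
This is positive for Lebesgue-almost every $V$.

\begin{thm}\label{thm:erf}
Let $\sigma(z)=\operatorname{erf}(z/\sqrt2)$, and let Assumptions~\ref{a:step} and \ref{a:data} hold. Let the hidden layer follow plain SGD, and let $\tvb(n)$ be any adapted process. Then $\sup_n\norm{\theta(n)}<\infty$ almost surely on the event
\[
\sup_n\norm{\tvb(n)}<\infty,\qquad\liminf_n\min_jU_j(n)>0,\qquad\liminf_n\Gamma(n)>0 .
\]
\end{thm}

\begin{proof}
Fix $B$ and $\tau$. Call $\theta$ \emph{good} if $\norm{\tvb}\le B$, $\Gamma\ge\tau$ and every $U_j\ge\tau$. Put $\Lambda=\max_j\norm{w_j}$. We claim that there is $R\ge1$ such that
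\begin{equation}\label{eq:claim}
\sum_j\norm{w_j}\,I_j\ge0\qquad\text{for all good $\theta$ with $\Lambda\ge R$ and all $(p,m)\in\mathcal K_B$.}
\end{equation}
Otherwise take a violating sequence with $\Lambda\to\infty$. Pass to limits as in Lemma~\ref{lem:flat}, and also let $\norm{w_j}/\Lambda\to\mu_j$. In $\Lambda^{-1}\sum_j\norm{w_j}I_j$, the terms with $\mu_j=0$ tend to zero. Group the other neurons by their limiting hyperplane. There is at least one group. It suffices to show that each group contributes a positive limit inferior.

Let $G$ be a group, with $H,\beta,\nu$ as in Lemma~\ref{lem:flat}. By Step 1 there, $H$ meets $\operatorname{int}\X$. The contribution of $G$ is $\int_HQ(\xi)\,d\xi$, where, on the line $x=\xi+r\nu$,
\[
Q(\xi)=-\sum_\alpha\int_\R p\,\big(\psi(f)-m\big)\sum_{k\in G}V_{\alpha k}\frac{\norm{w_k}^2}\Lambda\,\sigma''(z_k)\,dr .
\]
The functions $Q$ are uniformly bounded and have a common bounded support. Almost every $\xi\in H$ lies neither on $\partial\X$ nor on the hyperplane of another group. Fix such a $\xi$, and take a subsequence along which $Q(\xi)$ tends to its limit inferior.

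For $k\in G$, let $r_k$ be the zero of $z_k$ on the line. Then $r_k\to0$. Along a further subsequence, every $\Lambda(r_k-r_l)$ converges in $[-\infty,\infty]$. Having a finite limit is an equivalence relation, which splits $G$ into clusters.

Fix a cluster $G'$ and $l\in G'$, and substitute $r=r_l+\zeta/\Lambda$. For $k\in G'$ we have $z_k\to s_k\beta\mu_k\zeta+c_k$, for some $s_k=\pm1$ and $c_k\in\R$. Every other neuron either saturates or has slope in $\zeta$ tending to zero. Along one more subsequence, therefore, $f(\cdot,\alpha)$ converges pointwise to
\[
F_\alpha(\zeta)=\text{const}+\sum_{k\in G'}V^*_{\alpha k}\,\sigma(s_k\beta\mu_k\zeta+c_k).
\]
By dominated convergence and integration by parts, the terms of $Q(\xi)$ with $k\in G'$ converge to
\[
-\frac1{\beta^2}\sum_\alpha p^*(\xi,\alpha)\int_\R\big(\psi(F_\alpha)-m^*(\xi,\alpha)\big)F_\alpha''\,d\zeta
=\frac1{\beta^2}\sum_\alpha p^*(\xi,\alpha)\int_\R\psi'(F_\alpha)(F_\alpha')^2\,d\zeta .
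\]
This is nonnegative. It is positive for $\xi\in\operatorname{int}\X$, since $F(+\infty)-F(-\infty)=2\sum_{k\in G'}s_kV^*_{:k}\ne0$. Fatou's lemma now proves \eqref{eq:claim}.

Let $N=(\sum_j\norm{w_j}^4)^{1/2}$. At a good step, $|\Delta\norm{w_j}^2|\le Ca$ for every $j$, so $|\Delta N|\le Ca$. If also $\Lambda\ge R$, then
\[
\Delta N\le\sum_j\frac{\norm{w_j}^2}N\,\Delta\norm{w_j}^2+Ca^2,
\qquad
\E_n\Delta N\le-\frac{2a}N\sum_j\norm{w_j}I_j+Ca^2\le Ca^2 .
\]
Summing $\Delta N-\E_n\Delta N$ over the good steps gives a small martingale. By \eqref{eq:exit}, $N$ is almost surely bounded on the event that all steps are eventually good. Take the union over integers $B$ and $1/\tau$.
\end{proof}

\subsection{Finite input sets}

When the inputs have no density, a steep neuron may have no data near its hyperplane. Its growth is then limited by the tail of $\sigma'$. The next bound uses a theorem of Aharoni, Duchet and Wajnryb \cite{adw}, which is related to the perceptron cycling theorem \cite{block}: any sequence of successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded.

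\begin{prop}\label{prop:finite}
Let Assumptions~\ref{a:step} and \ref{a:act} hold. Suppose that the inputs lie in a finite set, and that the targets and the output layer are bounded by a constant. Then the hidden update in \eqref{eq:alg} satisfies, for every $Z\ge0$,
\[
\norm{w_j(n)}\le C\Big(1+Z+t(n)\sup_{|z|\ge Z}\sigma'(z)\Big).
\]
Hence $w_j$ is bounded if $\sigma'$ has compact support, and $\norm{w_j(n)}=O(\log t(n))$ for $\tanh$.
\end{prop}

\begin{proof}
Consider the hyperplanes $\{w:w\cdot\tilde x=\pm1\}$, as $x$ ranges over the inputs. The set of points reachable from $0$ by projecting onto them is bounded. Otherwise, since projections are nonexpansive, the set reachable from any point would be unbounded, and concatenation would contradict \cite{adw}. The closed convex hull $\mathcal C$ of this set is mapped into itself by each projection.

One step changes $z_j(x(n))$ by at most a constant $C_0$. Put $Z'=Z+C_0$. If $|z_j(x(n))|\le Z$, then $w_j(n+1)$ lies between the projections of $w_j(n)$ onto the two hyperplanes $\{w\cdot\tilde x(n)=\pm Z'\}$. The distance to $Z'\mathcal C$ is convex and is not increased by either projection, so this step does not increase it. Any other step increases it by at most $Ca(n)\sup_{|z|\ge Z}\sigma'(z)$.
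\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Theorem~\ref{thm:main} supplies the stability hypothesis of the classical theory. In this section $g_j=\chi(U_j)$, where $\chi:[0,\infty)\to[0,1]$ is Lipschitz, vanishes on $[0,\tau]$ and is positive beyond $\tau$. The output weights of a paused neuron continue to be trained, so the neuron can become active again.

In supervised learning, clipping is unnecessary. For cross-entropy with labels in $\{0,1\}$, it is inactive if $\lambda\ge\sqrt{h+1}$. For the squared loss with $|y|\le Y$ and $a(n)(\rho+h+1)\le1$, an unclipped step gives
\[
\norm{\tvb(n+1)}\le(1-\rho a(n))\norm{\tvb(n)}+a(n)Y\sqrt{h+1}.
\]
So clipping is again inactive for large $\lambda$. The relevant objective is then $\mathcal L(\theta)=\E\,\ell+\frac\rho2\norm{\tvb}^2$.

\begin{thm}\label{thm:conv}
Let Assumptions~\ref{a:step} and \ref{a:act} hold.
\begin{itemize}
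\item[(i)] In the setting of Section~\ref{sec:sup}, with clipping inactive, the iterates are almost surely bounded. Every limit point satisfies $\nabla_{vb}\mathcal L=0$, and $\nabla_{w_j}\mathcal L=0$ for each $j$ with $U_j>\tau$.
\item[(ii)] In the setting of Section~\ref{sec:dql}, the iterates almost surely converge to a compact, connected, internally chain transitive invariant set of the mean differential equation of \eqref{eq:alg}.
\end{itemize}
For $g_j\equiv1$, both statements hold on the event $\liminf_n\min_jU_j(n)>0$, and the limit points in (i) are critical points of $\mathcal L$.
\end{thm}

\begin{proof}
Boundedness follows from Theorem~\ref{thm:main}(i) and (ii).

(i) Put $G=\norm{\nabla_{vb}\mathcal L}^2+\sum_jg_j\norm{\nabla_{w_j}\mathcal L}^2$. On $\{\norm{\tvb}\le B\}$, the gradient and Hessian of $\mathcal L$ are bounded, and $G$ is Lipschitz. Taylor's formula gives a small martingale $M$ with
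\begin{equation}\label{eq:descent}
\mathcal L(\theta(n))+\sum_{i<n}a(i)G(\theta(i))\le\mathcal L(\theta(0))+M(n)+C\sum_{i<n}a(i)^2 .
\end{equation}
Hence $\sum_ia(i)G(\theta(i))<\infty$. Since $G(\theta(i))$ has increments $O(a(i))$ and $\sum_ia(i)=\infty$, it tends to zero.

(ii) The mean update is locally Lipschitz and the martingale noise is bounded. Under these conditions and Assumption~\ref{a:step}, the limit set of a bounded stochastic approximation sequence is almost surely compact, connected, invariant and internally chain transitive; see \cite{benaim} and \cite[Chapter 2]{borkar}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

In all four examples, $d=1$, $\sigma=\tanh$, there is one action, and the first hidden layer is a single neuron trained by plain SGD.

\textbf{Clipping does not stabilize the output layer.} Take $\rho=0$, the cross-entropy loss and $y\equiv1$. If $\tvb$ were bounded along a sample path, then $e(n)$ would be negative and bounded away from zero. The bias $b$ would increase by a fixed multiple of $a(n)$ or more at every step, a contradiction. So Theorem~1 of \cite{rbs} fails. The argument is the same for the two-output softmax used there.

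\textbf{A dormant neuron can diverge.} Take the squared loss, $x$ uniform on $[0,1]$, $y\equiv1$, $\lambda=1$ and $\rho=4$. Start from positive weights with $\norm{\theta(0)}\le1/4$. Then $\norm{\tvb(n)}\le1/4$, so $|f|<1/2$ and $e(n)<-1/2$. By induction, $W$ and $u$ are nondecreasing and
\[
V(n+1)\ge(1-4a(n))V(n)+\tfrac12a(n)\,\sigma(u(0)).
\]
Thus $\inf_nV(n)>0$. If $w$ were bounded, $\Delta u(n)/a(n)$ would be bounded away from zero, a contradiction. So $w$ diverges although the output layer is bounded and Assumptions~\ref{a:step}--\ref{a:data} hold. Stability of the output layer alone, which is the hypothesis of Lemma~6 of \cite{rbs}, is therefore insufficient.

\textbf{A density is needed.} Keep the squared loss, $\lambda=1$ and $\rho=4$. Let $\X=[-1,1]$, let $x$ be uniform on $\{-1,1\}$, and let $y=x$. Start with $\norm{\theta(0)}\le1/4$, $V>0$ and $W>|u|$. As above, $\inf_nV(n)>0$.

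The vectors $(1,1)$ and $(-1,1)$ are orthogonal. A visit to $x$ therefore leaves $z(-x)$ unchanged and increases $|z(x)|$ by at least $ca(n)\sigma'(z(x))$. It increases $e^{2|z(x)|}$ by at least $ca(n)$. Each input receives training time $t(n)/2+O(1)$ almost surely. With Proposition~\ref{prop:finite}, this shows that $z(1)$ and $-z(-1)$ both have exact order $\log t(n)$. The zero of $z$ stays away from $\pm1$, so the neuron diverges while its utility stays bounded away from zero.

\textbf{Stability does not pass through a second hidden layer.} Take the squared loss, $x$ uniform on $[-1,1]$ and $y=x$. Freeze a second hidden layer of two neurons, and the output layer, so that $f(x)=F(Wx+u)$ with
\[
F(z)=2\tanh(k\tanh z)-c_k\tanh(\tanh z).
\]
Choose $c_k$ so that $F(\pm\infty)=\pm\frac12$. For $z>0$, as $k\to\infty$,
\[
F(z)\to2-\frac{3\tanh(\tanh z)}{2\tanh1}>\frac12 .
\]
Also $|F(z)-\frac12|\le Ce^{-2z}$, uniformly in $k\ge1$. By dominated convergence we can fix $k$ with $E=\int_\R(F^2-\frac14)\,dz>0$.

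Let $\mathcal L(w)$ be the expected loss, and let $x_0=-u/W$. Substitute $z=W(x-x_0)$ and use that $F$ is odd. As $W\to\infty$, uniformly in $|x_0|\le\frac12$,
\[
4\mathcal L=\frac16+x_0^2+\frac EW+O(W^{-2}),\qquad
4\,w\cdot\nabla\mathcal L=-\frac EW+O(W^{-2}).
\]
For large $R$, the closure of $\Omega=\{W>R,\ |x_0|<\frac12\}$ thus contains no critical point, and $4\mathcal L\ge\frac16+\frac E{2R}$ on $\partial\Omega$.

Start in the nonempty open subset of $\Omega$ where $4\mathcal L<\frac16+\frac E{4R}$. The sample gradients and the Hessian are bounded, so \eqref{eq:descent} holds with $G=\norm{\nabla\mathcal L}^2$. If $\sum_na(n)^2$ is small enough, \eqref{eq:azuma} shows that with probability at least $1/2$ the linearly interpolated iterates never reach $\partial\Omega$. Since $\nabla\mathcal L(w(n))\to0$ almost surely, $W(n)\to\infty$ on that event. The network develops a jump of height one inside $[-\frac12,\frac12]$, although the data are smooth and all later layers are constant.

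\section{Conclusions}

On continuous data, a clipped and decayed output layer stabilizes every neuron beneath it that remains useful. The restoring force comes from the neuron's own jump, so it is also present in off-policy Q-learning, where there is no loss to descend. Pausing dormant neurons bounds all the weights, in every moment and uniformly in time. The counterexamples show that dormancy, data without a density and backpropagation through further hidden layers are real obstructions to the principle proposed in \cite{rbs}.

The results have three further limitations. The constants come from a compactness argument and are not explicit. Activations that are not odd and monotone, including the uncentered sigmoid and the truncated GELU of \cite{rbs}, are not covered. Finally, stability does not by itself imply that the learned Q-function is accurate.

\begin{thebibliography}{99}

\bibitem{adw} R.~Aharoni, P.~Duchet and B.~Wajnryb. Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.} 103, 1984.

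\bibitem{benaim} M.~Bena\"im. A dynamical system approach to stochastic approximations. \emph{SIAM J. Control Optim.} 34, 1996.

\bibitem{block} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.} 26, 1970.

\bibitem{borkar} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.

\bibitem{bb} D.~Brandfonbrener and J.~Bruna. Geometric insights into the convergence of nonlinear TD learning. \emph{ICLR}, 2020.

\bibitem{djk} S.~Dereich, A.~Jentzen and S.~Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. \emph{SIAM J. Numer. Anal.} 62, 2024.

\bibitem{do} T.~Do, A.~Jentzen and B.~Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

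\bibitem{dohare} S.~Dohare, R.~S. Sutton and A.~R. Mahmood. Continual backprop: Stochastic gradient descent with persistent randomness. arXiv:2108.06325, 2021.

\bibitem{gallici} M.~Gallici et al. Simplifying deep temporal difference learning. \emph{ICLR}, 2025.

\bibitem{gallon} D.~Gallon, A.~Jentzen and F.~Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641, 2022.

\bibitem{kranz} J.~Kranz, D.~Gallon, S.~Dereich and A.~Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572, 2025.

\bibitem{liu} X.~Liu, Z.~Xie and S.~Zhang. Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set. \emph{ICML}, 2025.

\bibitem{meyn} S.~Meyn. The projected Bellman equation in reinforcement learning. \emph{IEEE Trans. Automat. Control} 69, 2024.

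\bibitem{nguegnang} G.~M. Nguegnang, B.~Bah, H.~Rauhut and U.~Terstiege. Convergence of stochastic gradient descent for learning linear neural networks. arXiv:2610.28561, 2026.

\bibitem{nokland} A.~N{\o}kland and L.~H. Eidnes. Training neural networks with local error signals. \emph{ICML}, 2019.

\bibitem{rbs} A.~Ramaswamy, S.~Bhatnagar and N.~Saxena. A framework for provably stable and consistent training of deep feedforward networks. arXiv:2305.12125, 2023.

\bibitem{rh} A.~Ramaswamy and E.~H\"ullermeier. Deep Q-learning: Theoretical insights from an asymptotic analysis. \emph{IEEE Trans. Artif. Intell.}, 2021.

\bibitem{rl} A.~Ramaswamy and A.~Linder. Do we need target networks in Deep Q-Learning? arXiv:2612.31470, 2026.

\bibitem{settai} H.~Settai, T.~Kozuno and S.~Ito. On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014, 2026.

\bibitem{sokar} G.~Sokar, R.~Agarwal, P.~S. Castro and U.~Evci. The dormant neuron phenomenon in deep reinforcement learning. \emph{ICML}, 2023.

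\bibitem{zhang} H.~Zhang, W.~Wu, F.~Liu and M.~Yao. Boundedness and convergence of online gradient method with penalty for feedforward neural networks. \emph{IEEE Trans. Neural Netw.} 20, 2009.

\end{thebibliography}
\end{document}
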